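\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Universal Riemannian Gradient Method with Optimal Curvature-Free Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of geodesically convex minimization when nothing is assumed about curvature, for every modulus of continuity $\omega$ of the gradient. If a minimizer lies within distance $R$ of the starting point, then the best error that can be guaranteed after $k$ evaluations is $R\,\omega(R/k)$, up to absolute constants. For $\nu$-H\"older gradients this means $\Theta(\epsilon^{-1/\nu})$ evaluations, whereas the optimal Euclidean exponent is $2/(1+3\nu)$. The upper bound is attained on every complete manifold by one adaptive gradient method (\textsc{MUGrad}), which computes one exponential map per iteration and is not given $\omega$, $R$ or $\epsilon$. Its iterates converge to a minimizer of any continuously differentiable convex function that has one. The lower bound already holds on hyperbolic planes, and it applies to randomized methods with access to derivatives of all orders. We also give guarantees for nonconvex functions and under the Polyak--\L{}ojasiewicz condition.
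\end{abstract}

\noindent{\bf Key words:} Riemannian Optimization $\cdot$ Universal Methods $\cdot$ H\"older Continuous Gradient $\cdot$ Worst-Case Complexity $\cdot$ Lower Bounds\\
\noindent{\bf AMS subject classification:} 65K05 $\cdot$ 68Q25 $\cdot$ 90C25 $\cdot$ 90C60

\section{Introduction}

\subsection{Motivation and Contributions}

This paper concerns the problem of minimizing a continuously differentiable function $f$ over a complete Riemannian manifold $M$. Exponential maps can be expensive and the constants of the problem are rarely known, so it is natural to look for methods that choose their own stepsizes and use one exponential map per iteration. Bento, Grapiglia, Louzeiro and Zhang \cite{BGLZ} proposed such a method, \textsc{MAdaGrad}, given by
\[
x_{k+1}=\exp_{x_k}\left(-\frac{\eta\,\grad f(x_k)}{\sqrt{\sum_{j\le k}\|\grad f(x_j)\|^2}}\right).
\]
For convex $f$, they proved that it reaches accuracy $\epsilon$ in $\mathcal{O}(\epsilon^{-1})$ iterations under two hypotheses: $\grad f$ is globally Lipschitz continuous, and the sectional curvature of $M$ is at least some $\kappa<0$. The constant in their bound grows exponentially with $\sqrt{|\kappa|}$.

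The two hypotheses cannot both be discarded, because for nonsmooth convex functions the cost of deterministic first-order methods tends to infinity with $|\kappa|$ \cite{CB23,Cris26,Wu26}. This raises three questions. How much regularity of $f$ is needed for a guarantee that does not involve curvature? What is the best such guarantee? Can an adaptive method attain it without knowing how regular $f$ is?

We answer all three. Let $f$ be convex, let $q$ be a minimizer with $d(x_0,q)\le R$, and let $\omega$ be a modulus of continuity of $\grad f$. We introduce \textsc{MUGrad} (Manifold Universal Gradient method), whose only inputs are $x_0$ and an arbitrary initial step length $\eta$, and we prove the following.
\begin{itemize}
\item \textbf{Upper bound} (Theorem \ref{thm:convex} and Corollary \ref{cor:rate}). On every complete manifold, the iterates remain within distance $2R$ of $q$. For $k\ge\max\{1,2|\log_2(\eta/2R)|\}$, the point $\hat x_k$ with the smallest gradient among $x_0,\dots,x_k$ satisfies
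\begin{equation}\label{eq:intro}
\|\grad f(\hat x_k)\|\le C\,\omega(R/k),\qquad f(\hat x_k)-f(q)\le 2C\,R\,\omega(R/k),
\end{equation}
where $C$ is an absolute constant. The modulus is only needed on the ball $B(q,5R)$.
\item \textbf{Lower bound} (Theorem \ref{thm:lower}). For every $\omega$, $R$ and $k$, both estimates in \eqref{eq:intro} are optimal up to absolute constants. This is so on a hyperbolic plane, even for randomized methods that know $\omega$ and $R$ and receive all derivatives of $f$.
\item \textbf{Full convergence} (Theorem \ref{thm:conv}). For every $C^1$ convex function with a minimizer, on every complete manifold, the whole sequence of iterates converges to a minimizer.
\end{itemize}
Thus any modulus of continuity is enough for a curvature-free guarantee. For $\omega(t)=Lt^\nu$ with fixed $\nu\in(0,1]$, the curvature-free complexity is
\[
\Theta\left(\left(\frac{LR^{1+\nu}}{\epsilon}\right)^{1/\nu}\right).
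\]
In $\mathbb{R}^n$ the exponent is $2/(1+\nu)$ for the universal gradient method and $2/(1+3\nu)$ for its accelerated version \cite{Nes15}. Hence, for every $\nu<1$, even the non-accelerated Euclidean rate is out of reach on general manifolds.

Two limitations should be noted. Unlike \textsc{MAdaGrad}, our method evaluates $f$ once per iteration. Also, optimality refers to guarantees that are uniform over manifolds: for a fixed curvature bound and small $\epsilon$, faster rates are possible.

\subsection{Related Literature}

Full convergence of the gradient method for $C^1$ convex functions on $\mathbb{R}^n$ was proved in \cite{BDIS}. Riemannian versions assume nonnegative curvature \cite{CLO}, a lower curvature bound \cite{FLP}, or the existence of a cluster point \cite{WWLY}. Complexity bounds for Lipschitz gradients were obtained under curvature bounds in \cite{ZS,BFM,FLP}. Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} point out that rates which appear to be curvature-free often depend on the unknown largest distance from the iterates to a minimizer. They bound this distance for gradient descent in terms of curvature. They also obtain the rate $\tilde{\mathcal{O}}(LR^2/\epsilon)$ on Hadamard manifolds, for known $L$, with a method whose subproblems may be hard. Curvature-free rates are also available under the stronger hypothesis of horospherical convexity \cite{CK}. For geodesically convex functions with non-Lipschitz gradient, we know of no earlier bound that depends only on $R$ and the modulus of continuity.

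Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB22} showed that negative curvature obstructs acceleration. The result closest to our lower bound is \cite[Theorem 7]{CB23}, which gives the case $\omega(t)=Lt$ up to logarithmic factors, for deterministic first-order methods. Criscitiello \cite{Cris26} and Wu et al.\ \cite{Wu26} recently proved tight bounds for deterministic methods and nonsmooth functions in hyperbolic spaces of high dimension, and Han \cite{Han} studied higher-order smoothness. Our construction is different: it embeds a one-dimensional search problem, of the bisection type used in \cite{NY}, into a smooth convex function on the hyperbolic plane. As in \cite{CB22}, information is hidden with cutoff functions.

Several ingredients of the method have precedents. Adaptation to H\"older smoothness through a test on function values is due to Nesterov \cite{Nes15}, and a rate $k^{-\nu}$ for Euclidean gradient descent appears in \cite{Yas}. We use the rescaled gradient step of \cite{WMW}. Lemma \ref{lem:key} rests on the evolution variational inequality for gradient flows \cite{AGS}, and it is in the spirit of the a posteriori estimates of \cite{NSV}. Computable lower estimates of the distance to a minimizer are used in parameter-free learning \cite{DM}. Lemma \ref{lem:tail} adapts the length estimate for self-contracted curves \cite{MP,DDDR}.

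\subsection{Contents}

Section \ref{sec:prelim} fixes the notation. In Section \ref{sec:method} we state the method and study its restarts and stepsizes. Section \ref{sec:upper} contains the upper bounds for the general, convex and Polyak--\L{}ojasiewicz cases, together with the convergence theorem. The lower bound is proved in Section \ref{sec:lower}.

\section{Preliminary}\label{sec:prelim}

We refer to \cite{doCarmo} for Riemannian geometry. Throughout, $M$ is a connected and complete Riemannian manifold of finite dimension $n$, with distance $d$ and closed balls $B(p,a)$. By the Hopf--Rinow theorem, these balls are compact, and for $x,p\in M$ there is $w\in T_xM$ with $\exp_xw=p$ and $\|w\|=d(x,p)$. If $z$ is a $C^1$ curve with $z(t)=x$, then for any such $w$ the first variation formula gives
\begin{equation}\label{eq:firstvar}
\limsup_{h\downarrow0}\frac{d^2(z(t+h),p)-d^2(z(t),p)}{2h}\le-\langle z'(t),w\rangle .
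\end{equation}
This inequality also holds when $x$ is a cut point of $p$, as one sees from the triangle inequality through a point $\exp_x(sw)$ with $s>0$ small.

A function $f$ is \emph{convex} if it is convex along every geodesic. If $f$ is also differentiable, then with $x,p,w$ as above,
\begin{equation}\label{eq:cvx}
f(p)\ge f(x)+\langle\grad f(x),w\rangle\ge f(x)-\|\grad f(x)\|\,d(x,p).
\end{equation}

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ as $t\to0$ and
\begin{equation}\label{eq:mod}
\omega(at)\le a\,\omega(t),\qquad a\ge1,\ t>0 .
\end{equation}
We set $\omega(0)=0$. Every modulus is continuous. Concave moduli of continuity, such as $Lt^\nu$ with $\nu\in(0,1]$, satisfy \eqref{eq:mod}. We say that $\grad f$ is \emph{$\omega$-continuous} if
\[
\|P_\gamma\grad f(x)-\grad f(y)\|\le\omega(\ell)
\]
for every geodesic segment $\gamma$ of length $\ell$ from $x$ to $y$, where $P_\gamma$ is parallel transport. Integration along $t\mapsto\exp_x(tv)$ then yields
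\begin{equation}\label{eq:descent}
f(\exp_xv)\le f(x)+\langle\grad f(x),v\rangle+\|v\|\,\omega(\|v\|).
\end{equation}
Our upper bounds only use \eqref{eq:descent}, while the functions in Theorem \ref{thm:lower} have $\omega$-continuous gradient. The results therefore match under either definition.

\section{A Universal Riemannian Gradient Method}\label{sec:method}

We study the problem $\min_{x\in M}f(x)$ under the following standing assumption.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A1.}] $f$ is continuously differentiable and $f^*=\inf_Mf$ is finite.
\end{itemize}
\end{mdframed}
To exclude a trivial case, we suppose that $\grad f(x_0)\ne0$. In the whole paper, $\theta=1/300$.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Manifold Universal Gradient method (\textsc{MUGrad}).
\\[0.2cm]
\noindent\textbf{Step 0.} Choose $x_0\in M$ and $\eta>0$. Let $\sigma_0=\|\grad f(x_0)\|$, $h_0=\eta/\sqrt{\sigma_0}$, $\beta_0=0$, $i_0=0$ and $k=0$.
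\\[0.2cm]
\noindent\textbf{Step 1.} Let $g_k=\grad f(x_k)$, and stop if $g_k=0$. Compute
\[
\alpha_k=\frac{h_k}{\sqrt{\|g_k\|}},\qquad y_k=\exp_{x_k}(-\alpha_kg_k),\qquad b_k=\max\left\{0,\ f(y_k)-f(x_k)+\alpha_k\|g_k\|^2\right\}.
\]
\noindent\textbf{Step 2.} If
\begin{equation}\label{eq:test}
b_k\le\theta\,\alpha_k\|g_k\|^2\min\left\{1,\sqrt{\sigma_k/\|g_k\|}\right\},
\end{equation}
call the iteration \emph{successful}, let $h_{k+1}=2h_k$ and go to Step 3. Otherwise let $h_{k+1}=h_k/2$ and $(x_{k+1},\beta_{k+1},\sigma_{k+1},i_{k+1})=(x_k,\beta_k,\sigma_k,i_k)$, and go to Step 4.
\\[0.2cm]
\noindent\textbf{Step 3.} Compute
\[
e_k=\sqrt{2\alpha_kb_k},\qquad \rho_k=\max_{i_k\le j\le k}\frac{f(x_j)-f(y_k)}{\|g_j\|},
\]
and let
\[
(x_{k+1},\beta_{k+1},\sigma_{k+1},i_{k+1})=
\begin{cases}
(y_k,\ \beta_k+e_k,\ \sigma_k,\ i_k)&\text{if }\beta_k+e_k\le\rho_k/2,\\
(x_0,\ 0,\ \min_{0\le j\le k}\|g_j\|,\ k+1)&\text{otherwise (\emph{restart}).}
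\end{cases}
\]
\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 1.
\end{mdframed}

An iteration needs one exponential map, one function value and at most one new gradient. Step 3 only involves stored scalars. No logarithm map, parallel transport, projection or distance is computed.

The roles of the parameters are as follows. For convex $f$, we will see that a step increases the distance to a minimizer by at most $e_k$, whatever the curvature. The variable $\beta_k$ adds up these errors, and Step 3 compares it with $\rho_k$, a computable lower estimate of the largest such distance. The Armijo-type test \eqref{eq:test} becomes stricter as $\|g_k\|$ grows beyond $\sigma_k$, so that the errors made at different gradient scales form a geometric series.

The restarts divide the iterations into consecutive blocks, which we call \emph{runs}. The run containing iteration $k$ begins at iteration $i_k$, at the point $x_0$, and $\sigma_k$ is constant along it. We write
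\[
s_k=\alpha_k\|g_k\|=h_k\sqrt{\|g_k\|},\qquad \delta_k=f(x_k)-f(y_k),\qquad \Delta_k=f(x_k)-f^*,\qquad m_k=\min_{0\le j\le k}\|g_j\| .
\]
Note that $m_k\le\min\{\sigma_k,\|g_k\|\}$. By \eqref{eq:test},
\begin{equation}\label{eq:decrease}
\delta_k\ge(1-\theta)s_k\|g_k\|>0\qquad\text{if iteration $k$ is successful.}
\end{equation}
In particular, the intervals $(f(y_k),f(x_k)]$ associated with the successful iterations of one run are pairwise disjoint. We will use this repeatedly to bound sums by integrals.

\begin{lemma}\label{lem:restart}
Suppose that a restart occurs at iteration $k$. Then there is $t\in\{i_k,\dots,k\}$ such that
\begin{equation}\label{eq:restart}
\|g_t\|<\frac{\sigma_k}{2}\qquad\text{and}\qquad \sum_{\substack{t\le j\le k\\ j\ \mathrm{successful}}}s_j>\frac{f(x_0)-f(x_t)}{3\|g_0\|}.
\end{equation}
In particular, $\sigma_{k+1}<\sigma_k/2$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$ and $\rho=\rho_k>0$. Let $t$ be the first index in $\{i_k,\dots,k\}$ with $\|g_t\|<\sigma/2$, and let $t=k+1$ if there is none. All sums below are over successful iterations of the current run. Consider the decreasing function
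\[
\varphi(G)=G^{-1}\min\left\{1,(\sigma/G)^{1/4}\right\},\qquad G>0 .
\]
From \eqref{eq:test} and \eqref{eq:decrease}, every successful iteration $j$ of the run satisfies
\begin{equation}\label{eq:ej}
e_j\le\sqrt{2\theta}\,s_j\min\left\{1,(\sigma/\|g_j\|)^{1/4}\right\}\le\frac{\sqrt{2\theta}}{1-\theta}\,\delta_j\,\varphi(\|g_j\|).
\end{equation}
The intervals $J_j=(f(y_j)-f(y_k),\,f(x_j)-f(y_k)]$ are disjoint subsets of $(0,\infty)$ of lengths $\delta_j$. If $j<t$ and $u\in J_j$, then $\|g_j\|\ge\max\{\sigma/2,u/\rho\}$, by the definitions of $t$ and $\rho$. Hence
\[
\sum_{j<t}\delta_j\varphi(\|g_j\|)\le\int_0^\infty\varphi\left(\max\left\{\frac\sigma2,\frac u\rho\right\}\right)du
=\rho\left(1+\int_{\sigma/2}^\sigma\frac{dG}{G}+\int_\sigma^\infty\frac{\sigma^{1/4}}{G^{5/4}}\,dG\right)=(5+\log2)\rho .
\]
Since $(5+\log2)\sqrt{2\theta}/(1-\theta)<0.47$ and $\sqrt{2\theta}<0.09$, the restart condition and \eqref{eq:ej} give
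\[
\frac\rho2<\beta_k+e_k=\sum_{j\le k}e_j\le0.47\rho+0.09\sum_{t\le j\le k}s_j .
\]
Thus the last sum exceeds $\rho/3$, and so $t\le k$. Finally, $x_{i_k}=x_0$ and $f(y_k)\le f(x_t)$ imply that $\rho\ge(f(x_0)-f(x_t))/\|g_0\|$.
\end{proof}

We say that a modulus $\omega$ is \emph{valid along the iterates} if \eqref{eq:descent} holds whenever $x=x_k$ for some $k$ and $\omega(\|v\|)\le\theta\|g_k\|$. For $m>0$, define
\begin{equation}\label{eq:r}
r(m)=\sup\{t>0:\omega(t)\le\theta m\},\qquad H(m)=\frac{r(m)}{\sqrt m}.
\end{equation}
By \eqref{eq:mod}, we have $r(am)\ge a\,r(m)$ for $a\ge1$, so $r$ and $H$ are nondecreasing. If $\omega$ is valid and $\omega(t)\le\theta\|g_0\|$, then a gradient step of length $t$ from $x_0$ decreases $f$ by at least $(1-\theta)t\|g_0\|$. Therefore
\begin{equation}\label{eq:r0}
r(m_0)\le\frac{2\Delta_0}{\|g_0\|}.
\end{equation}
We will bound the hitting times
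\[
T_g(\epsilon)=\inf\{k:\|g_k\|\le\epsilon\},\qquad T_f(\epsilon)=\inf\{k:\Delta_k\le\epsilon\}.
\]
A successful iteration $k$ is called \emph{productive} if $h_k\ge H(m_k)/2$. By \eqref{eq:decrease},
\begin{equation}\label{eq:prod}
\delta_k\ge\frac{1-\theta}{2}\,H(m_k)\,\|g_k\|^{3/2}\qquad\text{if iteration $k$ is productive.}
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that $\omega$ is valid along the iterates. Let $0<\epsilon<\|g_0\|$, let $\bar r\ge r(m_0)$, and let $T$ be an integer with $1\le T\le T_g(\epsilon)$.
\begin{enumerate}
\item[i)] If $P$ of the iterations $0,\dots,T-1$ are productive, then
\[
T\le2P+\log_2\frac{2\bar r}{r(\epsilon)}+\left|\log_2\frac\eta{\bar r}\right| .
\]
\item[ii)] Suppose that these iterations meet $J$ runs, and let $m^{(l)}$ be the value of $m_k$ at the last iteration $k<T$ of the $l$-th run. Then $m^{(l)}>\epsilon$ for all $l$, and
\[
\sum_{l=1}^J\frac1{r(m^{(l)})}\le\frac3{r(\epsilon)} .
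\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that iteration $k$ is successful whenever $h_k\le H(m_k)$. In that case $s_k\le r(m_k)\sqrt{\|g_k\|/m_k}$, so \eqref{eq:mod} gives
\[
\omega(s_k)\le\theta m_k\sqrt{\|g_k\|/m_k}=\theta\|g_k\|\sqrt{m_k/\|g_k\|}\le\theta\|g_k\|\min\left\{1,\sqrt{\sigma_k/\|g_k\|}\right\}.
\]
By validity, $b_k\le s_k\omega(s_k)$, and \eqref{eq:test} follows.

Let $k_0$ be the first $k<T$ with $h_k\ge H(m_k)/2$, and let $k_0=T$ if there is none. All iterations before $k_0$ are successful. If $k_0\ge1$, then $2^{k_0}h_0=h_{k_0}<H(m_0)\le\bar r/\sqrt{m_0}$. Hence, in all cases,
\begin{equation}\label{eq:k0}
k_0\le\max\left\{0,\log_2\frac{\bar r}\eta\right\},\qquad h_{k_0}\le\frac{\max\{\eta,\bar r\}}{\sqrt{m_0}} .
\end{equation}
Since $\bar r\ge r(\epsilon)$, this proves i) when $k_0=T$.

Now let $k_0<T$. The parameter $h_k$ is only halved when $h_k>H(m_k)$, and $H(m_k)$ is nonincreasing in $k$. By induction, $h_{k+1}\ge H(m_k)/2$ for $k_0\le k<T$. So every successful iteration from $k_0$ on is productive. If $U$ is the number of unsuccessful iterations, then $T=k_0+P+U$ and
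\[
2^{P-U}h_{k_0}=h_T\ge\frac{H(\epsilon)}2\ge\frac{r(\epsilon)}{2\sqrt{m_0}} .
\]
By \eqref{eq:k0}, $U\le P+\log_2(2\max\{\eta,\bar r\}/r(\epsilon))$. Adding $P$ and the bound on $k_0$, we obtain i).

For ii), note that $m_k>\epsilon$ for $k<T$. Each of the first $J-1$ runs ends with a restart, and $m^{(l)}$ is the value of $\sigma$ in run $l+1$. Lemma \ref{lem:restart} then gives $m^{(l)}>2^{J-1-l}\epsilon$, and so $r(m^{(l)})\ge2^{J-1-l}r(\epsilon)$, for $l\le J-1$. These runs contribute at most $2/r(\epsilon)$ to the sum, and the last one contributes at most $1/r(\epsilon)$.
\end{proof}

\section{Worst-Case Complexity Bounds}\label{sec:upper}

We begin with a bound that does not require convexity. The main results are in Section \ref{sec:convex}. None of the statements in this section involves the curvature of $M$.

\subsection{General Case}

\begin{mdframed}
\begin{itemize}
\item[\textbf{A2.}] There is a modulus $\omega$ for which \eqref{eq:descent} holds for all $x\in M$ and $v\in T_xM$.
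\end{itemize}
\end{mdframed}

\begin{theorem}\label{thm:general}
Under A1 and A2, for every $\epsilon>0$, Algorithm 1 satisfies
\[
T_g(\epsilon)\le\frac{17\Delta_0}{\epsilon\,r(\epsilon)}+\left|\log_2\frac{\eta\|g_0\|}{2\Delta_0}\right| .
\]
\end{theorem}

\begin{proof}
We may assume that $\epsilon<\|g_0\|$. Take any integer $T$ as in Lemma \ref{lem:count}. By \eqref{eq:prod}, each productive iteration $k<T$ of the $l$-th run satisfies $\delta_k\ge(1-\theta)\epsilon\,r(m^{(l)})/2$. The total decrease in one run is at most $\Delta_0$, so Lemma \ref{lem:count} ii) gives
\[
P\le\frac{6\Delta_0}{(1-\theta)\epsilon\,r(\epsilon)} .
\]
By \eqref{eq:r0}, we can apply Lemma \ref{lem:count} i) with $\bar r=2\Delta_0/\|g_0\|\le2\Delta_0/\epsilon$. The result follows from $\log_2t\le t$.
\end{proof}

For $\omega(t)=Lt^\nu$ this is $\mathcal{O}(\epsilon^{-(1+\nu)/\nu})$, the order known in $\mathbb{R}^n$ \cite{CGT}.

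\subsection{Convex Case}\label{sec:convex}

We now replace A2 with convexity and a local condition.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A3.}] $f$ is convex and has a minimizer $q$ with $d(x_0,q)\le R$.
\item[\textbf{A4.}] $\omega$ is a modulus for which \eqref{eq:descent} holds whenever $d(x,q)\le2R$ and $\|v\|\le3R$.
\end{itemize}
\end{mdframed}
Under A1, a modulus as in A4 always exists. Indeed, by compactness, the quotient $(f(\exp_xv)-f(x)-\langle\grad f(x),v\rangle)/\|v\|$ is bounded on this set of pairs and tends to zero uniformly as $\|v\|\to0$. It is therefore dominated by a concave modulus.

The next lemma takes the place of the comparison inequality through which curvature usually enters the analysis.

\begin{lemma}\label{lem:key}
Assume A1 and A3. Let $x\in M$, $g=\grad f(x)$, $\alpha>0$ and $y=\exp_x(-\alpha g)$. Then
\begin{equation}\label{eq:key}
d(y,q)\le d(x,q)+\sqrt{2\alpha\left(f(y)-f(x)+\alpha\|g\|^2\right)} .
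\end{equation}
\end{lemma}

\begin{proof}
By Peano's theorem, the equation $z'=-\grad f(z)$ has a maximal forward solution with $z(0)=x$. For each $p\in M$, the function $t\mapsto d^2(z(t),p)$ is locally Lipschitz. By \eqref{eq:firstvar} and \eqref{eq:cvx},
\begin{equation}\label{eq:evi}
\frac12\frac{d}{dt}d^2(z(t),p)\le f(p)-f(z(t))\qquad\text{for almost every }t .
\end{equation}
We use \eqref{eq:evi} with three choices of $p$.

With $p=q$, we find that $d(z(t),q)\le d(x,q)$. Thus $z$ stays in a compact set, and it is defined for all $t\ge0$.

With $p=x$, the right-hand side is at most $\|g\|\,d(z(t),x)$, by \eqref{eq:cvx}. It follows that $d(z(t),x)\le t\|g\|$. Using \eqref{eq:cvx} again, we get $f(z(t))\ge f(x)-t\|g\|^2$.

With $p=y$, this last estimate and $d(x,y)\le\alpha\|g\|$ give
\[
d^2(z(\alpha),y)\le\alpha^2\|g\|^2+2\int_0^\alpha\left(f(y)-f(x)+t\|g\|^2\right)dt=2\alpha\left(f(y)-f(x)+\alpha\|g\|^2\right).
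\]
The triangle inequality through $z(\alpha)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:bounded}
Under A1 and A3, the iterates of Algorithm 1 satisfy $d(x_k,q)\le2R$ and $\Delta_k\le2R\|g_k\|$ for all $k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:key} and induction, $d(x_k,q)\le R+\beta_k$ for all $k$. The value of $\beta$ can only increase at a successful iteration $k$ without restart. At such an iteration, the test in Step 3 and \eqref{eq:cvx} give
\[
2\beta_{k+1}\le\rho_k\le\max_{i_k\le j\le k}\frac{f(x_j)-f(q)}{\|g_j\|}\le\max_{i_k\le j\le k}d(x_j,q)\le R+\beta_{k+1}.
\]
Hence $\beta_k\le R$ for all $k$, which proves the first claim. The second follows from \eqref{eq:cvx}.
\end{proof}

\begin{theorem}\label{thm:convex}
Under A1, A3 and A4, for every $\epsilon>0$, Algorithm 1 satisfies
\begin{equation}\label{eq:main}
T_g(\epsilon)\le\frac{77R}{r(\epsilon)}+\left|\log_2\frac\eta{2R}\right|\qquad\text{and}\qquad T_f(\epsilon)\le T_g\left(\frac\epsilon{2R}\right),
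\end{equation}
where $r$ is defined in \eqref{eq:r}.
\end{theorem}

\begin{proof}
The second inequality follows from Lemma \ref{lem:bounded}. For the first, we begin by checking that $\omega$ is valid along the iterates. If $\omega(3R)\le\theta\|g_k\|$, then, by A4, a gradient step of length $3R$ from $x_k$ would decrease $f$ by at least $3R(1-\theta)\|g_k\|>\Delta_k$, which is impossible. So $\omega(\|v\|)\le\theta\|g_k\|$ implies $\|v\|<3R$, and validity follows from A4.

We may assume that $\epsilon<\|g_0\|$. Take any integer $T$ as in Lemma \ref{lem:count}, fix $l\le J$ and write $m=m^{(l)}$. For the productive iterations $k<T$ of the $l$-th run, the intervals $(\Delta_k-\delta_k,\Delta_k]$ are disjoint subsets of $(0,\infty)$. If $u$ belongs to the $k$-th interval, then Lemma \ref{lem:bounded} gives $\|g_k\|\ge\max\{m,u/(2R)\}$. By \eqref{eq:prod} and $H(m_k)\ge H(m)$, the number of these iterations is at most
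\[
\frac2{(1-\theta)H(m)}\sum_k\frac{\delta_k}{\|g_k\|^{3/2}}
\le\frac2{(1-\theta)H(m)}\int_0^\infty\max\left\{m,\frac u{2R}\right\}^{-3/2}du
=\frac{12R}{(1-\theta)\,r(m)} .
\]
Summing over the runs with Lemma \ref{lem:count} ii), we get $2P\le73R/r(\epsilon)$. By \eqref{eq:r0} and \eqref{eq:cvx}, we can apply Lemma \ref{lem:count} i) with $\bar r=2R$. Since $\log_2(4R/r(\epsilon))\le4R/r(\epsilon)$, this proves \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:rate}
Assume A1, A3 and A4. If $k\ge\max\{1,2|\log_2(\eta/2R)|\}$, then \eqref{eq:intro} holds with $C=46200$. Moreover, if $\omega(t)=Lt^\nu$ with $\nu\in(0,1]$, then
\[
T_f(\epsilon)\le77\left(\frac{600LR^{1+\nu}}\epsilon\right)^{1/\nu}+\left|\log_2\frac\eta{2R}\right| .
\]
\end{corollary}

\begin{proof}
Let $\epsilon=C\omega(R/k)$. Then $\theta\epsilon=154\,\omega(R/k)\ge\omega(154R/k)$, so $r(\epsilon)\ge154R/k$ and $T_g(\epsilon)\le k$. Together with Lemma \ref{lem:bounded}, this gives \eqref{eq:intro}. For the last claim, use $r(m)=(\theta m/L)^{1/\nu}$ in \eqref{eq:main}.
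\end{proof}

\subsubsection{Convergence of the Whole Sequence}

By Lemma \ref{lem:restart}, a restart requires the method to travel a definite length after it has met a small gradient. We now show that this cannot happen close to a minimizer.

\begin{lemma}\label{lem:tail}
Assume A1 and A3, and let $p$ be any minimizer of $f$. There are $a,K>0$ with the following property. Let $z_0,\dots,z_N$ satisfy $d(z_0,p)\le a$ and, for $i<N$,
\[
z_{i+1}=\exp_{z_i}\left(-\ell_i\frac{G_i}{\|G_i\|}\right),\qquad f(z_i)-f(z_{i+1})\ge(1-\theta)\ell_i\|G_i\|,
\]
where $G_i=\grad f(z_i)\ne0$ and $\ell_i>0$. Then $\sum_{i<N}\ell_i\le K\,d(z_0,p)$.
\end{lemma}

\begin{proof}
Let $c=(n+1)^{-1/2}$, let $V$ be a finite $c/4$-net of the unit sphere of $T_pM$, and let $\psi=\exp_p^{-1}$ near $p$. Choose $a$ so small that the following hold.
\begin{enumerate}
\item[(a)] The ball $B=B(p,4a)$ is strongly convex and, for each $z\in B$, the Hessian of $\frac12d^2(\cdot,z)$ on $B$ has its eigenvalues in $[0,3/2]$.
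\item[(b)] For each $x\in B$ and each unit vector $w\in T_xM$, there is $v\in V$ such that
\[
\langle v,\psi(y)-\psi(x)\rangle\ge\langle w,\exp_x^{-1}y\rangle-\frac c2\,d(x,y),\qquad y\in B .
\]
\end{enumerate}
Property (b) holds for small $a$ because $\psi(y)-\psi(x)=d\psi_x(\exp_x^{-1}y)+\mathcal{O}(d^2(x,y))$ and $d\psi_x$ tends to an isometry as $x\to p$.

By \eqref{eq:cvx}, every $z$ with $f(z)\le f(z_{i+1})$ satisfies
\begin{equation}\label{eq:far}
d(z_i,z)\ge(1-\theta)\ell_i .
\end{equation}
Suppose that $d(z_i,p)\le a$. Then $\ell_i\le2a$ by \eqref{eq:far}, so the $i$-th step stays in $B$. For $z\in B$ with $f(z)\le f(z_{i+1})$, property (a) and \eqref{eq:cvx} give
\[
d^2(z_{i+1},z)\le d^2(z_i,z)-\frac{2\ell_i}{\|G_i\|}\left(f(z_i)-f(z)\right)+\frac32\ell_i^2\le d^2(z_i,z).
\]
Taking $z=p$, we see by induction that $d(z_i,p)\le d(z_0,p)$ for all $i$. Taking $z=z_l$, we get $d(z_j,z_l)\le d(z_i,z_l)$ for $i<j\le l$. On the other hand, by (a),
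\[
d^2(z_j,z_l)\ge d^2(z_i,z_l)-2\langle\exp_{z_i}^{-1}z_j,\exp_{z_i}^{-1}z_l\rangle .
\]
Thus, for fixed $i<N$, the unit vectors $u_j=\exp_{z_i}^{-1}z_j/d(z_i,z_j)$, $j>i$, have nonnegative inner products.

Let $\bar w$ be the point of least norm in their convex hull. By Carath\'eodory's theorem, $\bar w$ is a convex combination of at most $n+1$ of them, so $\|\bar w\|\ge c$. Hence $w=\bar w/\|\bar w\|$ satisfies $\langle w,u_j\rangle\ge\|\bar w\|\ge c$ for all $j>i$. By (b) and \eqref{eq:far}, there is $v\in V$ with
\begin{equation}\label{eq:width}
\langle v,\psi(z_j)-\psi(z_i)\rangle\ge\frac c2\,d(z_i,z_j)\ge\frac c4\,\ell_i,\qquad j>i .
\end{equation}
Define $W_i=\sum_{v\in V}\min_{i\le j\le N}\langle v,\psi(z_j)\rangle$. Each summand is nondecreasing in $i$, and \eqref{eq:width} gives $W_{i+1}-W_i\ge c\ell_i/4$. Since $|W_i|\le|V|\,d(z_0,p)$, the claim holds with $K=8|V|/c$.
\end{proof}

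\begin{theorem}\label{thm:conv}
Assume A1 and A3. Then either Algorithm 1 stops at a minimizer, or it restarts finitely many times, $\sum_kd(x_k,x_{k+1})<\infty$, and $\{x_k\}$ converges to a minimizer.
\end{theorem}

\begin{proof}
Critical points are minimizers, so we may suppose that the method does not stop. Assume that there are infinitely many restarts. By Lemma \ref{lem:restart}, $\sigma_k\to0$, and the gradients at the points $x_t$ in \eqref{eq:restart} tend to zero. By Lemma \ref{lem:bounded}, a subsequence of these points converges to some $p$, which is then a minimizer. Along this subsequence, the sum in \eqref{eq:restart} tends to zero by Lemma \ref{lem:tail}, while its lower bound tends to $\Delta_0/(3\|g_0\|)>0$. This is a contradiction.

So there is a last run. Since A4 holds for some modulus, Theorem \ref{thm:convex} gives $\liminf_k\|g_k\|=0$. Hence some minimizer $p$ is a cluster point of $\{x_k\}$. Lemma \ref{lem:tail}, applied from an iterate of the last run that is close to $p$, shows that the remaining steps have finite total length. The sequence is therefore Cauchy, and its limit is $p$.
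\end{proof}

\subsection{$\mu$-Polyak--\L{}ojasiewicz Case}

We close this section by showing that the restarts do not destroy the asymptotic linear rate under the following condition. Convexity is not assumed.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A5.}] There is $\mu>0$ such that $\|\grad f(x)\|^2\ge\mu(f(x)-f^*)$ for all $x\in M$.
\end{itemize}
\end{mdframed}

\begin{theorem}\label{thm:PL}
Assume A1, A5, and A2 with $\omega(t)=Lt$. Then Algorithm 1 restarts finitely many times, and there is a constant $C_0$, depending on $f$, $x_0$ and $\eta$ but not on $\epsilon$, such that
\[
T_f(\epsilon)\le C_0+\left(1206\,\frac L\mu+1\right)\log\frac{\Delta_0}\epsilon,\qquad0<\epsilon<\Delta_0 .
\]
\end{theorem}

\begin{proof}
As before, we may suppose that the method does not stop. By \eqref{eq:decrease} and A5, the sum in \eqref{eq:restart} is at most
\[
\frac1{1-\theta}\int_0^{\Delta_t}\frac{du}{\sqrt{\mu u}}=\frac2{1-\theta}\sqrt{\frac{\Delta_t}\mu},\qquad\text{where}\quad\Delta_t\le\frac{\sigma_k^2}{4\mu}.
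\]
This contradicts \eqref{eq:restart} when $\sigma_k$ is small. Since each restart at least halves $\sigma$, there is a last run.

By Theorem \ref{thm:general}, $m_k\to0$. Thus there is $k_1$ such that, for $k\ge k_1$, the minimum defining $m_k$ is attained in the last run. As $f$ does not increase along that run, $m_k^2\ge\mu\Delta_k$. Here $r(m)=\theta m/L$, so \eqref{eq:prod} shows that every productive iteration $k\ge k_1$ satisfies
\[
\Delta_k-\Delta_{k+1}\ge\frac{\theta(1-\theta)}{2L}\,m_k^2\ge\frac\mu{603L}\,\Delta_k .
\]
Consequently, at most $k_1+1+603(L/\mu)\log(\Delta_0/\epsilon)$ iterations before $T_f(\epsilon)$ are productive. By A5, $T_f(\epsilon)\le T_g(\sqrt{\mu\epsilon})$. The result now follows from Lemma \ref{lem:count} i) with tolerance $\sqrt{\mu\epsilon}$, $T=T_f(\epsilon)$ and $\bar r=r(m_0)$.
\end{proof}

In contrast with the corresponding result of \cite{BGLZ}, there is no condition on the initial gradient, but the additive constant is not explicit.

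\section{A Matching Lower Bound}\label{sec:lower}

A \emph{local method} selects points of $M$ one after another, possibly at random. After each choice it receives the germ of $f$ at the selected point, which includes the value and all derivatives. It may know $M$, $\omega$, $R$ and the family from which $f$ is taken, and its computations are unrestricted. The output counts as one of the selected points.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\Lambda>0$ with the following property. Let $\omega$ be a modulus, let $R>0$, and let $k\ge1$ be an integer. Let $M$ be the hyperbolic plane of curvature $-(5\Lambda k/R)^2$, and let $x_0\in M$. For every local method there is a $C^\infty$ convex function $f:M\to\mathbb{R}$, with $\omega$-continuous gradient and a minimizer in $B(x_0,R)$, such that with probability at least $1/2$ all of the first $k$ selected points $x$ satisfy
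\[
f(x)-f^*\ge c\,R\,\omega(R/k)\qquad\text{and}\qquad\|\grad f(x)\|\ge c\,\omega(R/k).
\]
\end{theorem}

\subsection{A Class of Convex Functions on the Hyperbolic Plane}

Let $\mathbb{H}=\{(u,w):w>0\}$, with the metric $(du^2+dw^2)/w^2$ of curvature $-1$. The next lemma lifts a well-conditioned function $Q$ of one variable to a convex function on $\mathbb{H}$ whose optimality gap controls the \emph{logarithm} of $Q$.

\begin{lemma}\label{lem:lift}
Let $Q:\mathbb{R}\to(0,\infty)$ be smooth, with $3/2\le Q''\le2$ and minimizer $u^*$. Define
\[
F(u,w)=2\log\left(Q(u)+w^2\right)-3\log w .
\]
\begin{enumerate}
\item[i)] $F$ is convex on $\mathbb{H}$, $\|\grad F\|\le3$ and $\|\hess F\|\le5$.
\item[ii)] $F$ attains its minimum $F^*$ at $(u^*,\sqrt{3Q(u^*)})$, and $F(u,w)-F^*\ge\frac12\log(Q(u)/Q(u^*))$.
\item[iii)] If $Q'(u)^2\ge2Q(u)$, then $\|\grad F(u,w)\|\ge1$ for all $w>0$.
\end{enumerate}
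\end{lemma}

\begin{proof}
Put
\[
p=\frac{w^2}{Q+w^2}\in(0,1),\qquad z=\frac{wQ'}{Q+w^2},\qquad\lambda=\frac{(Q')^2}{4Q},
\]
so that $z^2=4\lambda p(1-p)$. From $Q>0$ and $Q''\le2$ we have $\lambda\le1$. In the orthonormal frame $(w\partial_u,w\partial_w)$, the gradient of $F$ is $(2z,4p-3)$. Hence
\[
\|\grad F\|^2=16\lambda p(1-p)+(4p-3)^2 .
\]
This is at most $9-8p\le9$. If $\lambda\ge1/2$, it is at least $1+8(1-p)^2$, which proves iii).

In the same frame, the entries of $\hess F$ are
\begin{align*}
A_{11}&=w^2F_{uu}-wF_w=3-2p(2-Q'')-2z^2,\\
A_{12}&=w^2F_{uw}+wF_u=2z(1-2p),\\
A_{22}&=w^2F_{ww}+wF_w=8p(1-p).
\end{align*}
We have $A_{22}>0$. Using $4p(1-p)+(1-2p)^2=1$, we obtain
\[
A_{11}-\frac{A_{12}^2}{A_{22}}=3-2p(2-Q'')-2\lambda\ge3-1-2=0 .
\]
So the Hessian is positive semidefinite, and its norm is at most $A_{11}+A_{22}\le5$. This proves i).

For fixed $u$, the minimum in $w$ is attained when $p=3/4$, that is, when $w^2=3Q(u)$. Its value is $\frac12\log Q(u)$ plus an absolute constant, which gives ii).
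\end{proof}

\subsection{Hiding the Minimizer}

Fix a smooth function $\chi$ on $\mathbb{R}$ that is supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Fix also $\tau\in(0,1/10]$ so small that the second derivatives of the two functions $t\mapsto4\tau\chi(t)(\tau\pm t)$ are bounded in absolute value by $1/4$. Let $\Lambda=\log(1/\tau)$ and $N=5k$. For $\xi\in\{-1,1\}^N$, define
\[
c_0=0,\qquad c_j=c_{j-1}+2\tau^j\xi_j,\qquad I_j=[c_j-\tau^j,c_j+\tau^j],
\]
and
\begin{equation}\label{eq:Q}
Q_\xi(u)=\tau^{2N}+\frac78\left[u^2+\sum_{j=1}^N\chi\left(\frac{u-c_{j-1}}{\tau^{j-1}}\right)\left((u-c_j)^2-(u-c_{j-1})^2\right)\right].
\end{equation}
The interval $I_j$ lies in the interior of the middle half of $I_{j-1}$, and the two choices of $\xi_j$ give disjoint intervals.

\begin{lemma}\label{lem:hide}
Each $Q_\xi$ is smooth, satisfies $3/2\le Q_\xi''\le2$, and attains its minimum $\tau^{2N}$ at $c_N\in[-1/2,1/2]$. Moreover, let $\xi$ be uniformly distributed, and let a local method for $Q_\xi$ select $u_1,\dots,u_k\in\mathbb{R}$. Then, with probability at least $1/2$,
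\begin{equation}\label{eq:miss}
|u_i-c_N|\ge\tau^{4k}/2,\qquad i=1,\dots,k .
\end{equation}
\end{lemma}

\begin{proof}
With $t=(u-c_{j-1})/\tau^{j-1}$, the $j$-th summand in \eqref{eq:Q} equals $\tau^{2j-2}\cdot4\tau\chi(t)(\tau-\xi_jt)$. Its second derivative in $u$ is bounded by $1/4$ in absolute value and vanishes outside $I_{j-1}\setminus I_j$. These sets are disjoint, so $|Q_\xi''-7/4|\le1/4$. On $I_N$ the sum telescopes, and $Q_\xi(u)=\tau^{2N}+\frac78(u-c_N)^2$. This proves the first claim.

Let $J(u)$ be the least $j\in\{0,\dots,N\}$ with $u\notin I_j$, and let $J(u)=N$ if there is none. The germ of $Q_\xi$ at $u$ is determined by $\xi_1,\dots,\xi_{J(u)}$, so we may give these signs to the method when it selects $u$. Let $n_i=\max_{l\le i}J(u_l)$ be the number of signs revealed after $i$ points, with $n_0=0$.

The event $J(u)=j$ depends only on $\xi_1,\dots,\xi_j$. Hence, given the random choices of the method and the revealed signs, the other signs are independent and uniform. For $l\ge0$, the inequality $n_{i+1}>n_i+l$ requires $u_{i+1}\in I_{n_i+l}$. There are $2^l$ equally likely and disjoint candidates for this interval, so this event has conditional probability at most $2^{-l}$. Therefore $\mathbb{E}[n_{i+1}-n_i]\le2$ and $\mathbb{E}[n_k]\le2k$.

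By Markov's inequality, $n_k<4k$ with probability at least $1/2$. In that case no $u_i$ belongs to $I_{4k}$. Since $c_N$ lies in the middle half of $I_{4k}$, we obtain \eqref{eq:miss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $F_\xi$ be the function that Lemma \ref{lem:lift} associates with $Q_\xi$. Its minimizer is $(c_N,\sqrt3\,\tau^N)$. Moving first horizontally and then vertically, we see that the distance from $(0,1)$ to this point is at most
\[
\frac12+N\Lambda-\log\sqrt3\le5\Lambda k .
\]
The germ of $F_\xi$ at $(u,w)$ is determined by the germ of $Q_\xi$ at $u$. By Lemma \ref{lem:hide} and averaging over $\xi$, for every local method there is a fixed $\xi$ such that, with probability at least $1/2$, all of the first $k$ selected points $(u,w)$ satisfy
\[
D:=|u-c_N|\ge\tau^{4k}/2\ge5\tau^N .
\]
At these points, $\frac34D^2\le Q_\xi(u)\le D^2+\tau^{2N}\le\frac{26}{25}D^2$ and $|Q_\xi'(u)|\ge\frac32D$. Since $\Lambda>2$, Lemma \ref{lem:lift} gives
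\begin{equation}\label{eq:unit}
F_\xi(u,w)-F_\xi^*\ge\frac12\log\left(\frac3{16}\tau^{-2k}\right)\ge\frac{\Lambda k}2,\qquad\|\grad F_\xi(u,w)\|\ge1 .
\end{equation}

Now let $s=R/(5\Lambda k)$. Multiplying all distances in $\mathbb{H}$ by $s$, we obtain $M$, and we may take $x_0=(0,1)$. The function
\[
f=\frac{s\,\omega(s)}6\left(F_\xi-F_\xi^*\right)
\]
is convex on $M$ and has its minimizer in $B(x_0,R)$. The shift reveals nothing, since $F_\xi^*$ does not depend on $\xi$. In the new metric, $\|\grad f\|\le\omega(s)/2$ and $\|\hess f\|\le\omega(s)/s$. So, along a geodesic of length $\ell$, the gradient changes by at most $\omega(s)\min\{1,\ell/s\}$. By monotonicity and \eqref{eq:mod}, this is at most $\omega(\ell)$. Finally, \eqref{eq:unit} becomes
\[
f(x)-f^*\ge\frac{R\,\omega(s)}{60},\qquad\|\grad f(x)\|\ge\frac{\omega(s)}6 .
\]
As $\omega(s)\ge\omega(R/k)/(5\Lambda)$, the theorem holds with $c=1/(300\Lambda)$.
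\end{proof}

Products with $\mathbb{R}^{n-2}$ extend Theorem \ref{thm:lower} to every dimension $n\ge2$. The proof does not use the condition $\omega(t)\to0$. Applied to a constant $\omega$, it shows that a bound on the size of the gradient alone yields no curvature-free rate.

The manifold in Theorem \ref{thm:lower} changes with $k$. Under the hypotheses of Theorem \ref{thm:convex}, a single surface is enough.

\begin{corollary}\label{cor:surface}
There is a Hadamard surface $M$ with the following property. For every modulus $\omega$, every $R>0$ and every sufficiently large $k$, there is $x_0\in M$ such that, for each local method, some $C^\infty$ function satisfying A3 and A4 has $f(x)-f^*\ge(c/4)R\,\omega(R/k)$ at all of the first $k$ selected points, with probability at least $1/2$.
\end{corollary}

\begin{proof}
Choose a smooth function $K\ge0$ on $\mathbb{R}$ that, for each integer $j\ge1$, equals $j^2$ on some interval of length $j$. Let $\phi''=K\phi$, $\phi(0)=1$ and $\phi'(0)=0$. Then $\phi\ge1$, and $dt^2+\phi(t)^2du^2$ is a complete metric on $\mathbb{R}^2$ of curvature $-K(t)$. This is our surface.

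Let $j=\lceil5\Lambda k/R\rceil$ and $R'=5\Lambda k/j$. For large $k$ we have $R/2\le R'\le R$, and some ball $B(x_0,9R)$ is isometric to a ball in the plane of curvature $-j^2$. Transfer to it the finitely many functions $f\ge0$ constructed above for $\omega$, $R'$ and $k$. Replace each of them with
\[
\tilde f=\chi_1f+A\,\Psi\left(d^2(\cdot,x_0)\right).
\]
Here $\chi_1\ge0$ is a smooth cutoff equal to $1$ on $B(x_0,7R)$ and supported in $B(x_0,8R)$. The function $\Psi$ is smooth and convex, vanishes on $[0,36R^2]$, and has positive derivative beyond that interval.

The function $d^2(\cdot,x_0)$ is strongly convex. So one large constant $A$ makes every $\tilde f$ convex on $M$ and larger than $cR\,\omega(R/k)$ outside $B(x_0,7R)$. Moreover, $\tilde f\ge f$ on $B(x_0,7R)$ and $\tilde f=f$ on $B(x_0,6R)$. Thus $\tilde f$ satisfies A3 and A4, with minimum value $0$. Its germs give no more information than those of $f$. The claim follows from Theorem \ref{thm:lower} and $R'\omega(R'/k)\ge R\,\omega(R/k)/4$.
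\end{proof}

\section{Conclusion}

Without assumptions on curvature, the minimax error of geodesically convex minimization after $k$ evaluations is of order $R\,\omega(R/k)$, for every modulus of continuity $\omega$ of the gradient. \textsc{MUGrad} attains this order with one exponential map per iteration and no knowledge of the problem constants, and its iterates converge for every $C^1$ convex function with a minimizer. Momentum, cutting planes, higher derivatives and randomization cannot improve the order, even in dimension two. We have not optimized the constants or tested the method numerically. It remains open whether the same guarantee can be obtained without restarts, or without function values.

\end{document}
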